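# Anchored Flow-Map Supervision: Divergence Bounds for Deterministic Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation (OPD) of a stochastic sampler sums KL divergences between executed transitions, so its loss bounds the divergence between the generated distributions. FlowMap-OPD gives up this argument: its student moves by deterministic jumps and is compared with the teacher through Gaussian kernels that it never executes. We ask whether such a loss still bounds a divergence. The anchored map kernel does, provided each model's velocity encodes the score of its own marginal at the grid times. Let $\omega$ be the kernel's Langevin step size divided by the noise variance. For $\omega<1$, the KL chain rule holds up to a factor $1/(1-\omega)$. For $\omega\le1$, total variation is at most the sum of the square roots of the losses. For every $\omega>1$, the loss can vanish while total variation is arbitrarily close to one. The bounds involve no dimension factor, Lipschitz constant, or coverage ratio. The case $\omega=1$ rests on a sharp inequality: the Wasserstein proximal step of the entropy is Lipschitz from $W_2$ to the Hellinger angle. Without the anchor, the worst-case KL at loss $L$ is of order $\sqrt{dL}$ for data in a cube.

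## 1. Introduction

DiffusionOPD and Flow-OPD [2, 3] let a student sample with Gaussian transitions and penalize their KL divergence from the teacher's transitions. By the chain rule, the total penalty is the KL between the two path distributions. It therefore bounds the KL between the outputs, in any dimension and for any teacher.

Li, Wan and Zhu [1] extend OPD to few-step flow maps by *rollout–kernel separation*. States come from deterministic jumps, and a separate Gaussian kernel is used only for comparison. Each loss is still called a KL, but the chain rule now describes a sampler that neither model runs. Their population guarantee is instead a Wasserstein bound, exponential in the teacher's Lipschitz constant and conditional on coverage ratios. This raises two questions: *does any separated kernel KL still bound a divergence between the actual rollouts, and how freely can its kernel be chosen?*

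One of them does. The *stochastic map* compares the two jumps after a short Langevin correction, called the anchor. It is introduced in [1] to give a deterministic jump a density. We show that its drift also restores the chain rule, although its noise is never sampled. The kernel cannot be chosen freely, however. A guarantee holds until the drift removes exactly the predicted noise, and fails for every longer step.

Our contributions are the following.

- **A chain rule for deterministic jumps** (Section 3). The anchored loss bounds the increase in KL across a jump, up to a factor below $1.04$ on the ImageNet grid of [1].
- **The critical anchor** (Section 4). A dimension-free bound holds exactly for $\omega\le1$. Its proof gives a regularization inequality for the Jordan–Kinderlehrer–Otto (JKO) step, which to our knowledge is new.
- **The cost of removing the anchor** (Section 5). Even for exact rectified flows, plain map regression can have bounded loss and KL of order $\sqrt d$.

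## 2. Background

We write $\theta$ for the student and $T$ for the teacher. Each has measurable maps $\psi_{t\to r}$ and a velocity $v(x,t)$ on $\mathbb R^d$.

**Native rollouts.** Fix $1=t_0>t_1>\dots>t_n>0$. Each model starts from $\mathcal N(0,I)$ and composes its maps on this grid. Its marginal at a grid time $t$ is $q_t$ for the student and $p_t$ for the teacher. For one jump $t\to r$, put

$$x\sim q_t,\qquad X=\psi^\theta_{t\to r}(x),\qquad Y=\psi^T_{t\to r}(x).$$

Then $X\sim q_r$. We call the law of $Y$ $\tilde p$; in general it differs from $p_r$.

**Anchored kernels.** A rectified-flow velocity encodes the score $s(y,r)=-[y+(1-r)v(y,r)]/r$. For anchor length $\varepsilon$ and strength $\lambda$, define

$$\kappa=\frac{\varepsilon\lambda^2r}{1-r},\qquad \omega=\frac{\kappa}{r^2}=\frac{\varepsilon\lambda^2}{r(1-r)},\qquad A(y)=y+\kappa\,s(y,r).$$

The comparison kernel of [1, 4] is $\mathcal N\big(A(\psi_{t\to r}(x)),2\kappa I\big)$. The expected KL between the student's and the teacher's kernels is

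$$L=\frac1{4\kappa}\,\mathbb E\,\|A^\theta(X)-A^T(Y)\|^2. \tag{1}$$

We write $L_i,\omega_i$ for the jump $t_{i-1}\to t_i$. Squared norms are summed over coordinates.

**Calibration.** A *noised law* at time $r$ is the law of $(1-r)X_0+r\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $X_0$ and $\mathbb E\|X_0\|^2<\infty$. A model is *calibrated at $r$* if its marginal at $r$ is a noised law with score $s(\cdot,r)$. This is the setting in which the Langevin dynamics behind the anchor preserve the marginal.

Every exact rectified flow is calibrated. Calibration concerns only the grid times, and the maps need not be continuous, invertible, or consistent with the velocity.

**Distances.** Besides KL and total variation, we use the Hellinger angle $\angle(q,p)=\arccos\int\sqrt{qp}$. It is the great-circle distance between $\sqrt q$ and $\sqrt p$ in $L^2$. It does not increase under Markov kernels, and $\mathrm{TV}\le\sin\angle\le\angle$.

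## 3. A Chain Rule for Anchored Kernels

The usual chain rule applied to (1) compares the two laws *after* a Langevin step. This step is biased: it multiplies the variance of $\mathcal N(0,r^2I)$ by $1+\omega^2$. Its noise can also erase differences between the laws. The next theorem compares them *before* the step.

**Theorem 1 (Anchored chain rule).** *If both models are calibrated at $r$ and $\omega<1$, then*

$$\mathrm{KL}(q_r\|p_r)+\mathrm{KL}(\tilde p\|q_r)\le \mathrm{KL}(q_t\|p_t)+\frac{L}{1-\omega}. \tag{2}$$

*If this applies to every jump, then $\mathrm{KL}(q_{t_n}\|p_{t_n})\le\sum_iL_i/(1-\omega_i)$.*

The proof is in Appendix A. It uses the fact that the anchor of a noised law is the gradient of a $(1-\omega)$-strongly convex function, however multimodal the data are.

**The factor is nearly one in practice.** The ImageNet runs of [1] use $\varepsilon=0.01$, $\lambda\le0.8$ and grid destinations $0.75,0.5,0.25$. There $\omega<0.035$.

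**The constant is sharp.** For every $\omega\in(0,1)$, a pair of shifted Gaussians gives equality in (2). If the second term on the left is dropped, the constant still cannot go below $1/(1-\omega/2)$ (Appendix A.2).

**An uncalibrated student pays for its miscalibration.** Suppose only the teacher is calibrated, $\omega<1$, and $q_r$ has a finite second moment. For any noised law $\hat q$ at time $r$,

$$\mathrm{KL}(q_r\|p_r)\le \mathrm{KL}(q_t\|p_t)+\mathrm{KL}(q_r\|\hat q)+\frac{\big(\sqrt L+\frac{\sqrt\kappa}{2}\|s^\theta-\nabla\log\hat q\|_{L^2(q_r)}\big)^2}{1-\omega}. \tag{3}$$

Some such term is necessary. A student could otherwise translate its jump by any vector $c$ and choose its velocity so that $A^\theta(y)=A^T(y-c)$, at zero loss.

## 4. The Critical Anchor

For a calibrated model, Tweedie's formula gives

$$A(y)=(1-\omega)\,y+\omega(1-r)\,m(y),\qquad m(y)=\mathbb E[X_0\mid (1-r)X_0+r\xi=y].$$

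At $\omega=1$, the loss compares only the two denoised predictions. The anchor can then collapse whole regions to a point, and (2) degenerates. A dimension-free bound nevertheless survives.

**Theorem 2 (Bound up to the critical anchor).** *If both models are calibrated at $r$ and $\omega\le1$, then*

$$\angle(q_r,p_r)\le\angle(q_t,p_t)+\sqrt L. \tag{4}$$

*At $\omega=1$, the coefficient of $\sqrt L$ is optimal. If (4) applies to every jump, then $\mathrm{TV}(q_{t_n},p_{t_n})\le\sum_i\sqrt{L_i}$.*

The final jump to time $0$ has no anchor. For a $1$-Lipschitz reward with values in $[0,1]$, the expected rewards of the two final samples therefore differ by at most

$$\sum_i\sqrt{L_i}+\mathbb E_{q_{t_n}}\|\psi^\theta_{t_n\to0}-\psi^T_{t_n\to0}\|.$$

### 4.1 Inverting the anchor on distributions

We prove Theorem 2 by recovering a density from the law of its anchored samples. It is convenient to work on a flat torus $\mathbb T=\mathbb R^d/R\mathbb Z^d$. Call a smooth positive probability density $\rho$ *admissible* if $I+\kappa\nabla^2\log\rho\succ0$, and set

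$$\mathcal F(\rho)=(\mathrm{id}+\kappa\nabla\log\rho)_\#\rho .$$

**Theorem 3 (Regularization by the inverse anchor).** *The map $\mathcal F$ is a bijection from admissible densities onto smooth positive probability densities. Its inverse $J$ satisfies*

$$\angle(J\mu,J\nu)\le\angle(\mu,\nu),\qquad \angle(J\mu,J\nu)\le\frac{W_2(\mu,\nu)}{2\sqrt\kappa}. \tag{5}$$

The equation $\mathcal F(\rho)=\mu$ is the optimality condition for minimizing $\int\rho\log\rho+W_2^2(\rho,\mu)/(2\kappa)$. Thus $J$ is one JKO step of the heat equation [5]. Appendix B proves Theorem 3 and deduces Theorem 2.

**The law of a denoiser's output determines the noised law, stably.** The proof allows any coupling of $X$ and $Y$. At $\omega=1$ it shows that any two noised laws $q,p$, with denoisers $m_q,m_p$, satisfy

$$\mathrm{TV}(q,p)\le\frac{1-r}{2r}\,W_2\big((m_q)_\#q,\ (m_p)_\#p\big). \tag{6}$$

### 4.2 Beyond the critical anchor

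**Proposition 4 (Failure for $\omega>1$).** *Suppose $\omega_n>1$. In every even dimension there are a teacher and a student, each calibrated at $t_1,\dots,t_n$ and each the exact flow of its own smooth velocity, such that all $L_i$ vanish and $\mathrm{TV}(q_{t_n},p_{t_n})\to1$ as $d\to\infty$.*

*Proof.* Let $r=t_n$. Since $\kappa>r^2$, we can choose $r<\sigma_1<\sigma_2$ with $\sigma_1\sigma_2=\kappa$. Let the teacher be the rectified flow of the centered isotropic Gaussian for which $p_r=\mathcal N(0,\sigma_1^2I)$. Its velocity has the form $b^T(t)x$.

Identify $\mathbb R^d$ with $\mathbb C^{d/2}$. Give the student the velocity $b(t)x$, where $b$ is a smooth complex function with

$$b=b^T\text{ on }[t_{n-1},1],\qquad b(r)=\frac{r/\sigma_2^2-1}{1-r},\qquad \exp\Big(-\int_r^1b\Big)=-\sigma_2 .$$

The models agree through time $t_{n-1}$. For initial noise $z$, the last jump gives $X=-\sigma_2z$ and $Y=\sigma_1z$. The student is calibrated at $r$, because $s^\theta(y,r)=-y/\sigma_2^2$. Finally,

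$$A^\theta(X)=-(\sigma_2-\kappa/\sigma_2)z=(\sigma_1-\sigma_2)z=(\sigma_1-\kappa/\sigma_1)z=A^T(Y).$$

The two marginals are Gaussians with different variances, which $\|x\|^2/d$ distinguishes as $d\to\infty$. ∎

This student has zero consistency residual, so a consistency penalty does not exclude it.

## 5. Other Supervision Choices

**Deterministic map supervision.** As $\lambda\to0$, the rescaled loss (1) becomes $\frac12\mathbb E\|X-Y\|^2$. Let $L^{\rm det}$ be its sum over the $n$ jumps.

**Theorem 5 (Cost of removing the anchor).** *There are $c,C>0$, depending only on the grid, with the following properties. If both models are exact rectified flows of laws on $[-1,1]^d$, then*

$$\mathrm{KL}(q_{t_n}\|p_{t_n})\le C\sqrt{d\,L^{\rm det}}.$$

*For all $d\ge C$ and $1\le\Lambda\le cd$, some such pair has $L^{\rm det}\le C\Lambda$ and $\mathrm{KL}(q_{t_n}\|p_{t_n})\ge c\sqrt{d\Lambda}$.*

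The upper bound is the argument of Polyanskiy and Wu [6]. The content of the theorem is that it is attained by the flow maps themselves (Appendix C). For $\Lambda=1$, the regression loss stays bounded, while Theorem 1 forces the anchored loss to grow at least like $\sqrt d$ for any fixed $\omega_i<1$.

**Velocity supervision.** On a fixed grid, velocity matching inherits the known blindness of scores to mixture weights [7]. Take exact flows in $d=1$, with student data $\delta_0$ and teacher data $\pi\delta_0+\frac{1-\pi}2(\delta_a+\delta_{-a})$. The velocities agree at $t=1$. At a student state $t\xi$ with $t<1$, they differ by at most

$$\frac at\min\{1,\ \pi^{-1}e^{ka|\xi|-k^2a^2/2}\},\qquad k=\frac{1-t}{t}.$$

This tends to $0$ in $L^2$ as $a\to\infty$, while total variation tends to $1-\pi$. The consistency residual is zero, so the example covers both the decoupled and the source-induced losses of [1]. It does not apply to continuously sampled source times.

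## 6. Related Work

**Guarantees for on-policy distillation.** For exact models, the suitably weighted velocity error integrated over all times equals the KL, by de Bruijn's identity [8]; StepX-OPD [9] uses this identity for distillation. For general flows, DelayOPSD [10] bounds the KL by the square root of a time-integrated velocity loss times a score gap. Theorem 1 is linear in the loss and needs only the grid times.

**Transport and entropy inequalities.** The HWI inequality of Otto and Villani [11] bounds KL by a displacement and a score difference along the *optimal* coupling. Flow maps need not produce that coupling, and Proposition 4 exploits a non-optimal one. The shifted composition rule of Altschuler and Chewi [12] turns displacement into KL using the noise of the Markov kernels. In Theorem 1 the kernels are deterministic, and the required regularity comes from the noise already present in the marginals.

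**The JKO step.** Luise and Savaré [13] prove $W_2$-to-Hellinger regularization for the linear heat semigroup. For the nonlinear JKO step, contraction is known in $L^1$ [14] and, recently, in $W_2$ [15]. The first inequality in (5) is in the spirit of [14]. The second controls the stronger distance by the weaker one. Its proof uses the infinitesimal form of the convexity of entropy along generalized geodesics [16], the property that also underlies [15]. Recovering a density from the law of its score is the moment-measure problem of Cordero-Erausquin and Klartag [17].

**Random codebooks.** Theorem 5 uses channel resolvability [18]. Xun and Price [19] use the same codebooks and likelihood truncation for query lower bounds in diffusion sampling.

## 7. Conclusion

For calibrated models, the anchored kernel bounds a true divergence between deterministic rollouts exactly when $\varepsilon\lambda^2\le r(1-r)$. **Limitations.** The results concern population loss values and do not predict which loss trains best. Trained networks are at best approximately calibrated, and the extra terms in (3) are not measured by the loss. The student in Proposition 4 has a rotational velocity between grid times. We do not know whether the KL chain rule, without the second term of (2), keeps a bounded constant as $\omega\to1$.

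## A. The Anchored Chain Rule

This section proves Theorem 1, the bound (3), and the sharpness claims.

### A.1 Proof of Theorem 1 and (3)

A noised law $p$ at time $r$ satisfies $|\log p(y)|\le C_p(1+\|y\|^2)$ and

$$\nabla^2\log p(y)=-r^{-2}I+r^{-4}\operatorname{Cov}\big((1-r)X_0\mid y\big). \tag{7}$$

Hence $\Phi_p=\frac12\|\cdot\|^2+\kappa\log p$ is $(1-\omega)$-strongly convex. Write $A_p=\nabla\Phi_p$.

For two noised laws $q,p$, put $f=\log(q/p)$. Strong convexity of $\Phi_q$ at $x$ and of $\Phi_p$ at $y$ gives, for all $x,y$,

$$
\begin{aligned}
\kappa\,[f(x)-f(y)]&=\Phi_q(x)-\Phi_q(y)+\Phi_p(y)-\Phi_p(x)\\
&\le\langle A_q(x)-A_p(y),x-y\rangle-(1-\omega)\|x-y\|^2\\
&\le\frac{\|A_q(x)-A_p(y)\|^2}{4(1-\omega)}.
\end{aligned}\tag{8}
$$

Take $q=q_r$ and $p=p_r$, and assume the right side of (2) is finite. The teacher map sends $q_t$ to $\tilde p$ and $p_t$ to $p_r$, so $\mathrm{KL}(\tilde p\|p_r)\le\mathrm{KL}(q_t\|p_t)$.

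The variable $f(X)$ is integrable by the quadratic bound. The negative part of $f(Y)$ is then integrable by (8). Its positive part has expectation at most $\mathrm{KL}(\tilde p\|p_r)+\log2$, by the Donsker–Varadhan inequality and $\int e^{f^+}p_r\le2$. Therefore

$$\mathbb Ef(X)=\mathrm{KL}(q_r\|p_r),\qquad \mathbb Ef(Y)=\mathrm{KL}(\tilde p\|p_r)-\mathrm{KL}(\tilde p\|q_r).$$

Taking expectations in (8) proves (2). Summing over jumps, with $q_1=p_1$, proves the second claim.

For (3), use $f=\log(\hat q/p_r)$. Then $\mathbb Ef(X)=\mathrm{KL}(q_r\|p_r)-\mathrm{KL}(q_r\|\hat q)$, and again $\mathbb Ef(Y)\le\mathrm{KL}(q_t\|p_t)$. Since $A_{\hat q}=A^\theta+\kappa(\nabla\log\hat q-s^\theta)$, Minkowski's inequality bounds the right side of (8) as claimed. ∎

### A.2 Sharpness

Let $d=1$ and let the teacher's data be $\delta_0$, so that $p_t=\mathcal N(0,t^2)$ and $\psi^T_{t\to r}(x)=rx/t$. Take a calibrated student with $q_t=\mathcal N(tD,t^2)$ and $\psi^\theta_{t\to r}(x)=rx/t+r\Delta$, where $t<1$ if $D\ne0$. Then

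$$L=\frac{(\Delta+\omega D)^2}{4\omega},\qquad \mathrm{KL}(q_r\|p_r)-\mathrm{KL}(q_t\|p_t)=\Delta D+\frac{\Delta^2}2,\qquad \mathrm{KL}(\tilde p\|q_r)=\frac{\Delta^2}2 .$$

- With $\Delta=\omega$ and $D=1-2\omega$, (2) is an equality.
- With $\Delta=\omega$ and $D=1-\omega$, the KL increases by $L/(1-\omega/2)$.
- With $\omega=1$ and $D=0$, we have $\angle(q_r,p_r)=\arccos e^{-\Delta^2/8}\sim|\Delta|/2=\sqrt L$ as $\Delta\to0$. So (4) is sharp.

## B. The Inverse Anchor

This section proves Theorem 3 and then Theorem 2. Besides Schauder theory, we use Caffarelli's regularity theorem in its periodic form [20]:

> Let $\phi$ be periodic with $\frac12\|x\|^2+\phi$ convex. If $\mathrm{id}+\nabla\phi$ pushes one positive Hölder density on $\mathbb T$ to another, then $\phi\in C^{2,\beta}$ for some $\beta>0$, and the Monge–Ampère equation holds classically.

### B.1 Existence and differentiability

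For admissible $\rho=e^\varphi$, write $A=\mathrm{id}+\kappa\nabla\varphi$ and $H=\nabla A=I+\kappa\nabla^2\varphi$. The lift of $A$ is the gradient of a uniformly convex function and commutes with lattice translations. So $A$ is a diffeomorphism of $\mathbb T$, and $\mathcal F(\rho)=\mu$ is equivalent to

$$\log\det(I+\kappa\nabla^2\varphi)+\log\mu(x+\kappa\nabla\varphi)-\varphi=0,\qquad H\succ0. \tag{9}$$

Any solution of (9) has $\int e^\varphi=1$, by a change of variables.

**Lemma B.1.** *For each smooth positive probability density $\mu$, (9) has a unique smooth solution. If $\mu_\tau$, $\tau\in[0,1]$, is a jointly smooth path of such densities, then $\tau\mapsto\varphi_\tau$ is $C^1$ with values in $C^{2,1/2}(\mathbb T)$.*

*Proof.* Let $\varphi,\varphi'$ be two solutions. At a maximum of $\varphi-\varphi'$, the gradients agree and $\nabla^2\varphi\preceq\nabla^2\varphi'$. Equation (9) gives $\varphi\le\varphi'$ there, hence everywhere. By symmetry, $\varphi=\varphi'$.

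Given a path, let $S$ be the set of $\tau$ for which a solution exists. The linearization of (9) is

$$u\mapsto\kappa\operatorname{tr}(H^{-1}\nabla^2u)+\kappa\,(\nabla\log\mu)(A)\cdot\nabla u-u .$$

It is uniformly elliptic with zeroth-order coefficient $-1$, so it is an isomorphism $C^{2,1/2}\to C^{0,1/2}$. The implicit function theorem gives a local $C^1$ branch of solutions, which are smooth by Schauder estimates. Thus $S$ is open.

Now let $\tau_j\in S$ converge to $\tau$. Periodicity and $\nabla^2\varphi_{\tau_j}\succeq-I/\kappa$ bound each first partial derivative by $R/\kappa$. Together with $\int e^{\varphi_{\tau_j}}=1$, this gives a subsequence converging uniformly to a Lipschitz function $\varphi$. By convexity of $\frac12\|x\|^2+\kappa\varphi_{\tau_j}$, the gradients converge almost everywhere. Hence $\mathrm{id}+\kappa\nabla\varphi$ pushes $e^\varphi$ to $\mu_\tau$. The regularity theorem gives $\varphi\in C^{2,\beta}$ and $\det H>0$. So $\varphi$ solves (9) and is smooth, and $S$ is closed.

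The uniform density is fixed by $\mathcal F$. The linear path from it to $\mu$ therefore gives existence. Along any path, the local branches agree by uniqueness. ∎

### B.2 Speed of the lifted path

**Lemma B.2.** *Let $\mu_\tau$ be as in Lemma B.1, and put $\rho_\tau=J\mu_\tau$ and $u=\partial_\tau\log\rho_\tau$. At each $\tau$,*

$$\int u^2\rho\le\int\frac{\dot\mu^2}{\mu}.$$

*If $\dot\mu+\operatorname{div}(\mu w)=0$ for a smooth field $w$, then also*

$$\kappa\int u^2\rho\le\int\|w\|^2\mu .$$

*Proof.* Write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2(\rho)$. For a fixed $g\in C^1$, differentiating $\int g\,\mu_\tau=\int g(A_\tau)\rho_\tau$ gives

$$\int g\,\dot\mu=\langle h,u\rangle_\rho+\kappa\langle V,\nabla u\rangle_\rho,\qquad h=g\circ A,\quad V=(\nabla g)\circ A=H^{-1}\nabla h. \tag{10}$$

Since $A$ is a diffeomorphism, we may choose $h$ freely.

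First take $h=u$. The right side of (10) is at least $\|u\|_\rho^2$, and the left side is at most $\|u\|_\rho(\int\dot\mu^2/\mu)^{1/2}$. This proves the first bound.

For the second, write $\delta V=\rho^{-1}\operatorname{div}(\rho V)$. Let $h\in C^{4,1/2}$ solve the elliptic equation

$$h-\kappa\,\delta(H^{-1}\nabla h)=u .$$

Integrating by parts on both sides of (10) gives

$$\|u\|_\rho^2=\int\nabla g\cdot w\,\mu\le\|V\|_\rho\,\|w\|_{L^2(\mu)}. \tag{11}$$

It remains to bound $\|V\|_\rho$. Expanding $u=h-\kappa\,\delta V$ and using $\nabla h=HV$ gives

$$\|u\|_\rho^2=\|h\|_\rho^2+2\kappa\langle HV,V\rangle_\rho+\kappa^2\|\delta V\|_\rho^2. \tag{12}$$

Next, $\delta V=\partial_iV^i+\varphi_iV^i$, with summation over repeated indices. Two integrations by parts give

$$\|\delta V\|_\rho^2=-\int V^j\partial_j(\delta V)\,\rho=\int\big(\partial_iV^j\,\partial_jV^i-\varphi_{ij}V^iV^j\big)\rho .$$

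The Jacobian of $V$ is $GH$, where $G=(\nabla^2g)\circ A$ is symmetric. Therefore

$$\partial_iV^j\,\partial_jV^i=\operatorname{tr}\big((GH)^2\big)=\|H^{1/2}GH^{1/2}\|_F^2\ge0 .$$

Since $-\kappa\nabla^2\varphi=I-H$, we obtain $\kappa\|\delta V\|_\rho^2\ge\|V\|_\rho^2-\langle HV,V\rangle_\rho$. Substituting into (12),

$$\|u\|_\rho^2\ge\kappa\|V\|_\rho^2+\kappa\langle HV,V\rangle_\rho\ge\kappa\|V\|_\rho^2 .$$

With (11), this yields $\sqrt\kappa\,\|u\|_\rho\le\|w\|_{L^2(\mu)}$. ∎

### B.3 Proof of Theorem 3

Bijectivity is Lemma B.1. The curve $\sqrt{\rho_\tau}$ lies on the unit sphere of $L^2$ and has speed $\frac12\|u\|_\rho$.

Join $\sqrt\mu$ to $\sqrt\nu$ by a great-circle arc. Its squares are smooth positive densities, and its speed is $\frac12(\int\dot\mu^2/\mu)^{1/2}$. The first bound of Lemma B.2 gives the first inequality in (5).

For the second, choose $U\sim\mu$ and a bounded random vector $D\in\mathbb R^d$ with $U+D\sim\nu$ on $\mathbb T$ and $\mathbb E\|D\|^2=W_2^2(\mu,\nu)$. Let $k_\eta$ be the heat kernel on $\mathbb T$, and set

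$$\mu_\tau(x)=\mathbb E\,k_\eta(x-U-\tau D),\qquad \mu_\tau(x)w_\tau(x)=\mathbb E\,[D\,k_\eta(x-U-\tau D)].$$

This path is smooth and positive and satisfies the continuity equation. By Cauchy–Schwarz, $\int\|w_\tau\|^2\mu_\tau\le\mathbb E\|D\|^2$. Lemma B.2 gives

$$\angle\big(J(\mu*k_\eta),J(\nu*k_\eta)\big)\le\frac{W_2(\mu,\nu)}{2\sqrt\kappa}.$$

By the first inequality in (5), the left side tends to $\angle(J\mu,J\nu)$ as $\eta\to0$. ∎

### B.4 Proof of Theorem 2

Let $q,p$ be noised laws at time $r$, and let $\kappa\le r^2$. We prove that for any law $\tilde p$ and any coupling of $X\sim q$ with $Y\sim\tilde p$,

$$\angle(q,p)\le\angle(\tilde p,p)+\frac{\big(\mathbb E\|A_q(X)-A_p(Y)\|^2\big)^{1/2}}{2\sqrt\kappa}. \tag{13}$$

This implies (4), since $\angle(\tilde p,p_r)\le\angle(q_t,p_t)$. Taking $\tilde p=p$ and $\kappa=r^2$, and optimizing over couplings, gives (6).

*Periodization.* Let $R=2^j$, and let $p^R$ be the density of $Z\bmod R$ for $Z\sim p$. It is the Gaussian convolution of a periodic measure, so (7) holds for $p^R$ with the covariance of that measure weighted by a Gaussian. The support of this measure contains a translate of $R\mathbb Z^d$, so the covariance is positive definite. Thus $p^R$ is admissible, even when $\kappa=r^2$. The same holds for $q^R$.

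On the cube $[-R/2,R/2)^d$, extended by zero, $p^R$ converges to $p$ in $L^1$, and likewise for $q$. Hence $\angle(q^R,p^R)\to\angle(q,p)$. Moreover,

$$\nabla\log p^R(Z)=\mathbb E[\nabla\log p(Z)\mid Z\bmod R],\qquad \mathbb E\|\nabla\log p(Z)\|^2\le d/r^2 .$$

The conditioning $\sigma$-fields increase to $\sigma(Z)$. By martingale convergence, $\nabla\log p^R(Z)\to\nabla\log p(Z)$ in $L^2$. The same holds for $q$ and $X$.

*Comparison on the torus.* Let $\nu_1$ and $\nu_2$ be the laws of $A_p(Y)$ and $A_p(Z)$ modulo $R$. As $R\to\infty$,

$$
\begin{aligned}
W_2(\mathcal Fq^R,\nu_1)&\le\big(\mathbb E\|A_q(X)-A_p(Y)\|^2\big)^{1/2}+o(1),\\
\angle(\nu_1*k_\eta,\nu_2*k_\eta)&\le\angle(\tilde p,p),\\
W_2(\nu_2,\mathcal Fp^R)&=o(1).
\end{aligned}
$$

Apply the triangle inequality along $q^R,\ J(\nu_1*k_\eta),\ J(\nu_2*k_\eta),\ p^R$. Bound the middle term by the first inequality in (5) and the outer terms by the second. Letting $\eta\to0$ and then $R\to\infty$ proves (13). Sharpness was shown in Appendix A.2. ∎

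## C. Deterministic Map Supervision

This section proves Theorem 5. Constants depend only on the grid. An exact rectified flow has velocity $v(x,t)=(x-m(x,t))/t$, where $m$ is its denoiser. We now use $q_t,p_t$ for the marginals at all times.

**Upper bound.** At a destination $r$, the function $f=\log(q_r/p_r)$ has gradient $(1-r)(m^\theta-m^T)/r^2$, of norm at most $2\sqrt d/r^2$. As in Appendix A.1,

$$\mathrm{KL}(q_r\|p_r)=\mathbb Ef(X)\le\mathrm{KL}(q_t\|p_t)+2\sqrt d\,r^{-2}\,\mathbb E\|X-Y\|.$$

Sum over the jumps and apply Cauchy–Schwarz.

**The two models.** Let $r=t_n$. The teacher's data are uniform on $\{\pm1\}^d$. Let $\mathcal I(t)$ be the mutual information per coordinate between its data and its state at time $t$. By the I-MMSE formula [21], the derivative of this information in the signal-to-noise ratio is half the minimum mean-square error. So $\mathcal I'$ is continuous and negative on $(0,1)$.

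Put $t_*=r+\sqrt{\Lambda/d}$, with $c$ small enough that $t_*\le(1+r)/2$. Then

$$\mathcal I(r)-\mathcal I(t_*)\ge c(t_*-r),\qquad \mathcal I(t_*)-\mathcal I(t)\ge c(t-t_*)\quad\text{for }t\in[t_*,1].$$

Draw $K=\lceil e^{d\mathcal I(t_*)}\rceil$ independent uniform vertices $z^1,\dots,z^K$. The student's data law is their empirical distribution.

**The divergence is large.** By symmetry, $\mathrm{KL}\big(\mathcal N((1-r)z,r^2I)\,\|\,p_r\big)=d\,\mathcal I(r)$ for every vertex $z$. The average of these divergences over the $z^j$ equals $\mathrm{KL}(q_r\|p_r)$ plus the mutual information between the index $j$ and the state. That information is at most $\log K$. Hence, for every draw,

$$\mathrm{KL}(q_r\|p_r)\ge d\,\mathcal I(r)-\log K\ge c\sqrt{d\Lambda}-\log2 .$$

**The denoisers are close for $t>t_*$.** Let $\imath(z,y)$ be the log-density of $\mathcal N((1-t)z,t^2I)$ relative to $p_t$. Put $U_j=e^{\imath(z^j,y)}(z^j-m^T(y,t))$. For fixed $y$, these vectors are independent with mean zero, and

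$$q_t\,(m^\theta-m^T)=p_t\,\bar U,\qquad \bar U=\frac1K\sum_jU_j .$$

Set $\gamma=\mathcal I(t_*)-\mathcal I(t)$ and $b=d(\mathcal I(t)+\gamma/2)$. Split each $U_j$ according to whether $\imath\le b$, and center both parts. Bound the first part by its variance and the second by its first moment. Since $\|z^j-m^T\|\le2\sqrt d$ and $\mathbb E e^{\imath(z^j,y)}=1$, averaging over the draw and over $y\sim p_t$ gives

$$\mathbb E\|\bar U\|\le2\sqrt{d\,e^b/K}+4\sqrt d\;\mathbb P(\imath>b),$$

where $\mathbb P$ is the teacher's joint law of data and state.

Under $\mathbb P$, with $k=(1-t)/t$, the variable $\imath$ is distributed as

$$\sum_{l=1}^d\big[\log2-\log(1+e^{-2k^2-2k\xi_l})\big].$$

This is a $(2\sqrt d/r)$-Lipschitz function of a standard Gaussian vector, with mean $d\,\mathcal I(t)$. Thus $\mathbb P(\imath>b)\le e^{-d\gamma^2r^2/32}$. Also $e^b/K\le e^{-d\gamma/2}$. Using $\|m^\theta-m^T\|\le2\sqrt d$,

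$$\mathbb E\,\|m^\theta-m^T\|_{L^2(q_t)}^2\le2\sqrt d\;\mathbb E\|\bar U\|\le12\,d\,e^{-cd(t-t_*)^2}. \tag{14}$$

**The maps are close.** The teacher's denoiser is $\tanh((1-t)x/t^2)$ coordinatewise, so its velocity is $C$-Lipschitz for $t\in[r,1]$. Apply Grönwall's inequality along the student's trajectory on each jump, followed by Minkowski's inequality:

$$\sqrt{L^{\rm det}}\le C\int_r^1\|m^\theta-m^T\|_{L^2(q_t)}\,dt .$$

Use the bound $2\sqrt d$ on $[r,t_*]$ and (14) on $(t_*,1)$. The expectation of the right side over the draw is at most

$$C\sqrt d\Big(\sqrt{\Lambda/d}+\int_0^\infty e^{-cd\tau^2/2}\,d\tau\Big)\le C\sqrt\Lambda .$$

Some draw therefore has $L^{\rm det}\le C\Lambda$. For $d\ge C$, the term $\log2$ in the divergence bound is absorbed by decreasing $c$. ∎
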